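\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\allowdisplaybreaks
\setlist[enumerate]{leftmargin=2.6em,itemsep=2pt,topsep=4pt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\abs}[1]{\left\lvert #1\right\rvert}

\title{Boundary KKT Convergence of Mirror Descent on Curved Domains
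through Conformal Reparameterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonconvex mirror descent was recently shown to converge to a boundary
Karush--Kuhn--Tucker (KKT) point for a class of separable Legendre kernels.
The proofs bound the length of the iterates in the Hessian metric. When the
domain of the kernel is curved, this length can be infinite, even for a quartic
polynomial on a disc. We show that a conformal change of the metric restores
finite length on every compact convex domain, for every definable kernel of
polynomial growth. For definable objectives we then prove convergence to a KKT
point on intersections of polyhedra and strongly convex sets. The kernel may
combine entropies, Hellinger-type kernels and arbitrary self-concordant
barriers of the strongly convex sets. The length bound is uniform in the initial
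point and the stepsizes. Our general theorem contains the theorem of Ding and
Toh and removes its separability, polyhedrality and curvature assumptions.
On a strongly convex set we also prove, for objectives with Lipschitz gradient,
that all accumulation points are KKT points for every kernel of polynomial
growth, definable or not.
\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{eq:problem}
 \min_{x\in X} f(x),
\end{equation}
where \(X\subset\R^n\) is compact and convex with nonempty interior
\(X^\circ\), and \(f\) is a possibly nonconvex function of class \(C^1\) near
\(X\). We call \(x_\star\in X\) a \emph{KKT point} if
\begin{equation}\label{eq:KKT}
 \ip{\nabla f(x_\star)}{x-x_\star}\geq0\qquad\text{for all }x\in X.
\end{equation}
For smooth convex constraints satisfying Slater's condition, this is the usual
multiplier rule.

\begin{definition}[Kernel]
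A \emph{kernel} on an open convex set \(C\) is a closed proper convex function
\(\phi\) whose domain has interior \(C\), which is \(C^2\) with
\(\nabla^2\phi\succ0\) on \(C\), and which satisfies
\(\norm{\nabla\phi(x)}\to\infty\) as \(x\) tends to any point of
\(\partial C\). In particular, \(\phi\) is of Legendre type
\cite[Section~26]{Rock}. Its Bregman divergence and its Hessian metric are
\[
 D_\phi(y,x):=\phi(y)-\phi(x)-\ip{\nabla\phi(x)}{y-x},
 \qquad
 \norm{\xi}_x:=\ip{\xi}{\nabla^2\phi(x)\xi}^{1/2}.
\]
\end{definition}

Given a kernel \(\phi\) on \(X^\circ\), a point \(x_0\in X^\circ\) and
stepsizes \(\alpha_k>0\), mirror descent takes \(x_{k+1}\) to be the minimizer
of \(\ip{\nabla f(x_k)}{\cdot}+\alpha_k^{-1}D_\phi(\cdot,x_k)\). Equivalently,
\begin{equation}\label{eq:md}
 \nabla\phi(x_{k+1})=\nabla\phi(x_k)-\alpha_k\nabla f(x_k).
\end{equation}
Since \(X\) is bounded, \(\nabla\phi\) is a bijection from \(X^\circ\) onto
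\(\R^n\) \cite[Theorem~26.5]{Rock}, so the iterates are well defined. Linear
equality constraints are included in this setting. Indeed, a kernel on \(C\)
restricts to a kernel on \(C\cap\mathcal A\) for every affine subspace
\(\mathcal A\) that meets \(C\) \cite[Lemma~26.2]{Rock}, and one may then take
\(\mathcal A\) as the ambient space.

Many feasible sets have curved boundaries. Norm bounds, trust regions and
ellipsoidal risk constraints are examples. Such a constraint can be built into
the kernel, as in \(-\sqrt{1-\norm x^2}\) or \(-\log(1-\norm x^2)\) for the unit
ball. The iterates then stay inside, while the solution typically lies on the
curved boundary, where \(\nabla\phi\) is undefined.

\subsection{Challenges at a curved boundary}

A convergent mirror descent sequence with nonsummable stepsizes has a KKT limit
\cite{DTflow}. Without convergence, there may be non-KKT accumulation points
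even for a \(C^\infty\) objective; see \cite[Section~1.1]{DT}. The main task is
therefore to prove that the sequence converges.

\medskip
\noindent\textbf{The separable theory.}
Ding and Toh \cite[Theorem~4.1]{DT} treat \(C^3\) kernels
\(\phi(x)=\sum_ih_i(x_i)\) on affine sections of a box. The map \(S\) with
components \(S_i(x_i)=\int^{x_i}\sqrt{h_i''}\) turns the Hessian metric into
the Euclidean one. They assume that \(S(X^\circ)\) has compact definable
closure, that \(S^{-1}\) extends to this closure continuously and definably,
and that
\begin{equation}\label{eq:kappa}
 \kappa:=\max_i\sup_{x\in X^\circ}
 \frac{\abs{h_i'''(x_i)}}{h_i''(x_i)^2}<\infty.
\end{equation}
For a definable, relatively smooth objective they conclude that
\(\sum_k\norm{S(x_{k+1})-S(x_k)}<\infty\) and that \(x_k\) tends to a KKT
point. They list nonseparable kernels and more general constraints as
directions for further work.

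\medskip
\noindent\textbf{Infinite length in the Hessian metric.}
At a flat face, a separable Hessian metric blows up only in the transverse
directions. At a curved boundary, the Hessian metric blows up in tangential
directions too. In Section~\ref{sec:example} we take the kernel
\(-\sqrt{1-\norm x^2}\) on the disc and a quartic objective, and find
\[
 \sum_k\norm{x_{k+1}-x_k}_{x_k}=\infty .
\]
The kernel is bounded and semialgebraic, and the boundary is at finite Hessian
distance. Thus finite Hessian length, the conclusion on which the separable
theory rests, is false on curved domains.

\medskip
\noindent\textbf{Variation of the metric within a step.}
In \cite{DT}, condition \eqref{eq:kappa} and a bound on the dual increment make
the Hessians at consecutive iterates comparable. The comparison is made one
coordinate at a time, so it is not available for a general kernel.

These observations lead to the following question.
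\begin{quote}\itshape
Does mirror descent still converge to a KKT point when the domain of the kernel
is curved, and which length remains finite?
\end{quote}

\paragraph{Contributions.}
We give three sets of results.
\begin{enumerate}
\item \textbf{Uniform finite length after a conformal change.}
For every definable kernel of polynomial growth, on any compact convex domain,
the iterates lie on a path of bounded length in the metric
\(\nabla^2\phi/(1+\norm{\nabla\phi})\). The bound is uniform in the initial
point, in the stepsizes, and over polynomial objectives of a given degree.
This is an instance of Theorem~\ref{thm:main}, which also contains
\cite[Theorem~4.1]{DT} without \eqref{eq:kappa} and without third derivatives.

\item \textbf{KKT convergence on curved domains.}
Theorem~\ref{thm:sum} gives finite Euclidean length and a KKT limit for an
explicit class of kernels on intersections of polyhedra and strongly convex
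sets. No strict complementarity or isolation of stationary points is needed.
We also derive rates. On a curved boundary the cumulative stepsize is replaced
by its logarithm, and an example shows that this loss really occurs.

\item \textbf{KKT accumulation for general kernels.}
Let \(X\) be strongly convex and \(\nabla f\) Lipschitz.
Theorem~\ref{thm:free} shows that, for every kernel of polynomial growth, either
the iterates converge to a KKT point or \(\nabla f(x_k)\to0\). The kernel need
not be definable, and no bound is imposed on its Hessian near the boundary.
\end{enumerate}

\noindent\textbf{Related work.}
Independently of \cite{DT}, Chen and So \cite{CS} proved convergence for the
Shannon entropy, and Chen, Fan and So \cite{CFS} extended it to a class of
separable kernels with closed domain. The latter paper allows composite
objectives, which we do not treat. A curved set can enter there through the
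nonsmooth term, but not as the domain of the kernel. Anagnostides et
al.~\cite{APPS} prove convergence of continuous-time
follow-the-regularized-leader with Euclidean regularization for analytic
objectives on polytopes. Li and Wei \cite{LW} give an oscillating nonseparable
kernel for which mirror descent on a simplex fails to converge for a linear
objective.

Several of our tools have earlier sources. The use of a reparameterization at
the boundary comes from \cite{DT,CFS}. Lemma~\ref{lem:talweg} is the talweg
argument for the Kurdyka--\L{}ojasiewicz (KL) inequality
\cite{Kurdyka,DK,BDLM}, carried out with a point-dependent norm. Angle
conditions for descent curves appear in \cite{AMA}, and uniform length bounds
for Euclidean gradient descent in \cite{Josz}. A mirror step is known to be a
Bregman proximal step for \(\phi-\alpha f\) \cite{ATP}, and the path in
Lemma~\ref{lem:path} is De Giorgi's variational interpolation \cite{AGS} of
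that step. Elshiaty and Petra \cite{EP} work instead with the dual segment and
impose a condition on the variation of the metric. The norm \eqref{eq:dubiner}
is an infinitesimal version of Dubiner's metric \cite{Dubiner}, and we estimate
it by Glaeser's argument \cite{Glaeser}. The stability of linear maximizers on
strongly convex sets, used for Theorem~\ref{thm:free}, is familiar in online
learning \cite{HLGS}.

\paragraph{Notation.}
We write \(\norm\cdot\) for the Euclidean norm, \(\norm\cdot_x^*\) for the dual
norm of \(\norm\cdot_x\), and \(DR\) for the Jacobian of a map \(R\). We put
\(\tau_k:=\sum_{j<k}\alpha_j\). The letters \(c\) and \(K\) denote positive
constants that may change from line to line.

Section~\ref{sec:prelim} fixes the assumptions, and Section~\ref{sec:geometry}
constructs the conformal factors. Section~\ref{sec:main} states and proves the
convergence theorems. Section~\ref{sec:applications} treats particular kernels,
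and Section~\ref{sec:conclusion} lists what is left open. The rates are proved
in the appendix.

\section{Preliminaries}\label{sec:prelim}

We fix an o-minimal structure on the real field, and \emph{definable} refers to
it. All explicit kernels in Section~\ref{sec:applications} are definable in
\(\R_{\mathrm{an},\exp}\). A family of sets or maps is definable if it is
definable jointly with its parameter. Derivatives and infima of definable
functions are definable. We use three further standard facts \cite{vdD,vdDM}.
\begin{enumerate}[label=(D\arabic*)]
\item A definable family of nonempty sets has a definable selection.
\item Let \(z_\lambda:I_\lambda\to\R^p\), with \(I_\lambda\subseteq\R\), be a
definable family of maps. Each \(I_\lambda\) splits into points and open
intervals such that, on every interval, each coordinate of \(z_\lambda\) is
\(C^2\), monotone and of constant sign. The number of pieces is bounded
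independently of \(\lambda\), and the pieces form finitely many definable
families.
\item A definable map on an open set is \(C^1\) outside a relatively closed
definable set of measure zero.
\end{enumerate}

\begin{assumption}\label{ass}
The function \(\phi\) is a kernel on \(X^\circ\). The objective \(f\) is \(C^1\)
near \(X\), and \(X\) and \(f|_X\) are definable. Moreover, \(f\) is
\(L\)-smooth relative to \(\phi\) \cite{BBT}, in the sense that \(L\phi-f\) and
\(L\phi+f\) are convex on \(X^\circ\). The sequence \(\{x_k\}\) is generated by
\eqref{eq:md}, with
\[
 0<\alpha_k\leq\bar\alpha<\infty,\qquad \delta:=\bar\alpha L<1,\qquad
 \sum_k\alpha_k=\infty .
\]
\end{assumption}

The conditions on the objective and the stepsizes are those of
\cite[Theorem~4.1]{DT}.

\begin{definition}[Strongly convex set {\cite{Vial}}]
A compact convex set \(Y\) with nonempty interior is \emph{strongly convex} if
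there is \(\varrho>0\) such that, for every \(z\in\partial Y\) and every unit
outer normal \(a\) at \(z\),
\begin{equation}\label{eq:strong}
 \ip a{z-x}\geq\frac{\norm{x-z}^2}{2\varrho}\qquad\text{for all }x\in Y.
\end{equation}
\end{definition}

Equivalently, \(Y\) is an intersection of balls of radius \(\varrho\). Such a
set may have corners, as a finite intersection of ellipsoids usually does.

\begin{definition}[Polynomial growth]
A convex function \(\phi\) on a bounded open convex set \(U\) has
\emph{polynomial growth} if \(\phi(x)\leq K\dist(x,\partial U)^{-p}\) on \(U\)
for some \(K,p>0\).
\end{definition}

Fix \(\hat x\in U\). For \(z\in\overline U\) and \(0<t\leq1\), the point
\(z+t(\hat x-z)\) is at distance at least \(t\dist(\hat x,\partial U)\) from
\(\partial U\). Polynomial growth therefore gives
\begin{equation}\label{eq:growth}
 \phi\bigl(z+t(\hat x-z)\bigr)\leq Kt^{-p}.
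\end{equation}

The next lemma is a version of \cite[Proposition~5.3]{DTflow}. We include its
short proof.

\begin{lemma}\label{lem:limit}
Under Assumption~\ref{ass}, if \(x_k\to x_\star\), then \(x_\star\) is a KKT
point.
\end{lemma}

\begin{proof}
Summing \eqref{eq:md} shows that
\(\nabla\phi(x_k)/\tau_k\to-\nabla f(x_\star)\). For \(x\in X^\circ\) we have
\(\ip{\nabla\phi(x_k)-\nabla\phi(x)}{x_k-x}\geq0\). Divide by \(\tau_k\) and let
\(k\to\infty\). This gives \eqref{eq:KKT} on \(X^\circ\), and hence on \(X\).
\end{proof}

\section{Conformal Reparameterization}\label{sec:geometry}

Dividing a metric by a positive function changes the speed of a gradient flow,
but not its orbits. We use this freedom to replace the exact flattening of
\cite{DT} by two inequalities:
\begin{equation}\label{eq:sandwich}
 \norm{DR(x)\xi}\;\leq\;\frac{\norm\xi_x}{\sqrt{w(x)}}\;\leq\;G_x(\xi).
\end{equation}
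The right inequality will give finite length, and the left one will turn finite
length into convergence.

\begin{definition}[Tame gauge]
A \emph{gauge} on an open definable set \(U\subseteq\R^n\) is a definable family
\((G_x)_{x\in U}\) of norms on \(\R^n\). It is \emph{tame} if, for every
definable family of maps \(z_\lambda:I_\lambda\to U\) with
\(I_\lambda\subseteq\R\),
\[
 \sup_\lambda\int_{I_\lambda}G_{z_\lambda(r)}\bigl(z_\lambda'(r)\bigr)\dd r
 <\infty .
\]
The dual norm of \(G_x\) is denoted by \(G_x^*\).
\end{definition}

The derivative \(z_\lambda'\) exists outside a finite set by (D2). Tameness is
preserved by sums, by positive multiples, and by restriction to definable open
subsets and to affine sections. If \(\Psi\) is a bounded definable \(C^1\)
immersion, then \(\norm{D\Psi(x)\xi}\) is a tame gauge, by (D2) applied to
\(\Psi\circ z_\lambda\). In particular, the Euclidean norm is tame on bounded
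sets.

\begin{definition}[Admissible weight]\label{def:weight}
Let \(\phi\) be \(C^2\) with \(\nabla^2\phi\succ0\) on an open definable set
\(U\). A continuous function \(w:U\to(0,\infty)\) is an \emph{admissible weight}
for \(\phi\) on \(U\) if the right inequality in \eqref{eq:sandwich} holds on
\(U\times\R^n\) for some tame gauge \(G\).

When \(U=X^\circ\), a \emph{reparameterization subordinate to \(w\)} is a
continuous injective map \(R:X\to\R^p\) that is \(C^1\) on \(X^\circ\) and
satisfies the left inequality in \eqref{eq:sandwich}.
\end{definition}

None of \(\phi\), \(w\) and \(R\) is required to be definable. Admissible
weights exist under weak hypotheses.

\begin{proposition}\label{prop:weights}
Let \(U\) be bounded, open, convex and definable, and let \(\phi\) be \(C^2\)
with \(\nabla^2\phi\succ0\) on \(U\).
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item If \(\phi\) is definable and has polynomial growth, then
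\(w=1+\norm{\nabla\phi}\) is admissible.
\item If \(\phi\) is a self-concordant barrier of \(U\), then
\(w=1/\dist(\cdot,\partial U)\) is admissible. If in addition \(\overline U\) is
strongly convex, then \(\nabla^2\phi\succeq wI/(2\varrho)\).
\item If \(\overline U\) is a polytope and \(\phi\) is definable and H\"older
continuous, then \(w=1\) is admissible.
\end{enumerate}
\end{proposition}

Up to a bounded factor, the metric in (i) is the second fundamental form of the
graph of \(\phi\). Parts (i) and (iii) rest on a scalar estimate.

\begin{lemma}\label{lem:scalar}
Let \(s\) and \(\mu\) be monotone \(C^1\) functions on an interval. Suppose that
\(0<s\leq M\) and \(\abs\mu\leq Ms^{-\sigma}\), where \(0\leq\sigma<1\). Then
\(\int\sqrt{\abs{s'\mu'}}\) is bounded by a constant depending only on \(M\) and
\(\sigma\).
\end{lemma}

\begin{proof}
Put \(s_j:=2^{-j}M\) for \(j\geq1\). On the interval where \(s_j<s\leq2s_j\),
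the variation of \(s\) is at most \(s_j\), and that of \(\mu\) is at most
\(2Ms_j^{-\sigma}\). By the Cauchy--Schwarz inequality, this interval
contributes at most \((2Ms_j^{1-\sigma})^{1/2}\). These bounds form a convergent
geometric series.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:weights}]
Let \(z\) be a member of a definable family of maps into \(U\). We subdivide its
domain into a bounded number of pieces by (D2), and bound the length of each
piece by a constant independent of \(z\). Primes denote derivatives along \(z\).

\medskip
\noindent\emph{(i) Definable functions of polynomial growth.}
Convexity and \eqref{eq:growth} give, for \(0<t\leq1\),
\[
 \phi(x)\leq\phi\bigl(x+t(\hat x-x)\bigr)+t\ip{\nabla\phi(x)}{x-\hat x}
 \leq Kt^{-p}+t\,w(x)\diam U .
\]
Take \(t=w(x)^{-1/(p+1)}\). Since \(\phi\) is bounded below on \(U\), we obtain
\begin{equation}\label{eq:phi-w}
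 \abs\phi\leq Kw^{p/(p+1)} .
\end{equation}
Write \(\nabla\phi=wv\), so that \(\norm v\leq1\). Along \(z\) we have
\(\nabla^2\phi\,z'=wv'+w'v\) and \(\phi'=w\ip v{z'}\). Hence
\begin{equation}\label{eq:identity}
 \frac{\norm{z'}_z^2}{w}=\ip{z'}{v'}-\phi'\cdot\Bigl(\frac1w\Bigr)' .
\end{equation}
Consider a piece on which \(\phi\), \(w\) and all coordinates of \(z\) and \(v\)
are \(C^1\) and monotone. By \eqref{eq:identity},
\[
 \int\frac{\norm{z'}_z}{\sqrt w}
 \leq\frac12\int\bigl(\norm{z'}+\norm{v'}\bigr)
 +\int\sqrt{\abs{\phi'\,(1/w)'}} .
\]
The first integral on the right is bounded because the coordinates are bounded
and monotone. The second is bounded by \eqref{eq:phi-w} and
Lemma~\ref{lem:scalar}, with \(s=1/w\) and \(\mu=\phi\). Thus
\(\norm\xi_x/\sqrt{w(x)}\) is itself a tame gauge.

\medskip
\noindent\emph{(ii) Self-concordant barriers.}
For a unit vector \(a\), let \(s_a(x):=\sup_{y\in U}\ip a{y-x}\). This function
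is affine in \(x\), and \(s_a(x)\geq d(x):=\dist(x,\partial U)\) on \(U\). We
first show that
\begin{equation}\label{eq:dubiner}
 B_x(\xi):=\sup_{\norm a=1}\frac{\abs{\ip a\xi}}{\sqrt{s_a(x)}}
\end{equation}
is a tame gauge. Subdivide so that, on each nonconstant piece, one fixed
coordinate of \(z'\) is nonzero and largest in absolute value. Take that
coordinate of \(z\) as the parameter \(t\in(t_0,t_1)\). The length is unchanged,
\(t_1-t_0\leq\diam U\), and \(\abs{z_i'}\leq1\) for every \(i\). After another
application of (D2), we may assume that each \(z_i''\) is continuous, monotone
and of constant sign.

Put \(\Delta(t):=\min\{t-t_0,t_1-t\}\). On one side of \(t\) we have
\(\abs{z_i''}\geq\abs{z_i''(t)}\), and \(\int\abs{z_i''}\leq2\). Hence
\(\abs{z_i''(t)}\leq2/\Delta(t)\). The positive function \(F:=s_a\circ z\)
therefore satisfies \(\abs{F'}\leq\sqrt n\), and
\(\abs{F''}\leq M:=4\sqrt n/\Delta(t)\) within distance \(\Delta(t)/2\) of
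\(t\). The increment \(h:=-F'(t)/M\) has \(\abs h\leq\Delta(t)/4\), so Taylor's
formula gives
\[
 0\leq F(t+h)\leq F(t)-\frac{F'(t)^2}{2M}.
\]
Since \(a\) is arbitrary,
\(B_{z(t)}(z'(t))\leq(8\sqrt n/\Delta(t))^{1/2}\). The integral of the right side
is bounded in terms of \(n\) and \(\diam U\). So \(B\) is tame.

Let \(\nu\) be the parameter of the barrier. We use two standard facts
\cite[Theorems~4.1.5 and~4.2.5]{Nesterov}. First, \(\norm{y-x}_x<1\) implies
\(y\in U\). Second, \(y\in U\) and \(\ip{\nabla\phi(x)}{y-x}\geq0\) imply
\(\norm{y-x}_x\leq\nu+2\sqrt\nu\). For \(\xi\neq0\), put
\(T:=\sup\{t>0:x+t\xi\in U\text{ and }x-t\xi\in U\}\). The two facts and the
definition of \(s_a\) give
\[
 \frac1T\leq\norm\xi_x\leq\frac{\nu+2\sqrt\nu}{T},
 \qquad
 \frac1T=\sup_{\norm a=1}\frac{\abs{\ip a\xi}}{s_a(x)}
 \leq\frac{B_x(\xi)}{\sqrt{d(x)}} .
\]
Hence \(1/d\) is admissible.

Suppose now that \(\overline U\) is strongly convex. If \(y\in\partial U\) is
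nearest to \(x\), then \((y-x)/d(x)\) is a unit outer normal at \(y\). Averaging
\eqref{eq:strong} over the two points \(x\pm T\xi\) yields
\(d(x)\geq T^2\norm\xi^2/(2\varrho)\). Therefore
\(\norm\xi_x^2\geq T^{-2}\geq\norm\xi^2/(2\varrho\,d(x))\).

\medskip
\noindent\emph{(iii) Polytopes.}
Write \(U=\{x:s_j(x)>0\text{ for all }j\}\) with finitely many slacks
\(s_j(x)=\ip{a_j}x-b_j\). Let \(\beta\in(0,1]\) be a H\"older exponent of
\(\phi\). Given \(x\in U\), list the \(a_j\) in order of increasing slack,
breaking ties by index. Keep each vector that is independent of its
predecessors. This produces a basis \(\{a_j:j\in J\}\) of \(\R^n\); let
\(\{\xi_j:j\in J\}\) be the dual basis.

Each \(a_l\) is a combination of basis vectors whose slacks are at most
\(s_l(x)\). Thus \(\ip{a_l}{\xi_j}\neq0\) implies \(s_l(x)\geq s_j(x)\). There
are finitely many possible bases, so \(x\pm c\,s_j(x)\xi_j\in U\) for a constant
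\(c\) independent of \(x\). Convexity and H\"older continuity now give
\[
 \abs{\mu_j(x)}\leq Ks_j(x)^{\beta-1},
 \qquad\text{where }\mu_j(x):=\ip{\nabla\phi(x)}{\xi_j}.
\]
Set \(\mu_j(x):=0\) for \(j\notin J\). The functions \(\mu_j\) are definable and
\(\nabla\phi=\sum_j\mu_ja_j\). On a piece where \(z\) is \(C^1\) and all \(s_j\)
and \(\mu_j\) are \(C^1\) and monotone, we get
\(\norm{z'}_z^2=\sum_js_j'\mu_j'\). Lemma~\ref{lem:scalar} bounds the length of
the piece. So \(\norm\xi_x\) is a tame gauge.
\end{proof}

\section{Uniform finite length and KKT convergence}\label{sec:main}

We state the results first. Their proofs combine an interpolation of the
iterates with an integrated KL inequality for tame gauges.

\subsection{Main convergence results}

\begin{theorem}[Uniform finite length and KKT convergence]\label{thm:main}
Let Assumption~\ref{ass} hold, and let \(w\) be an admissible weight for
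\(\phi\) on \(X^\circ\). There is a constant \(\Lambda<\infty\), independent of
\(x_0\) and of the stepsizes, with the following properties.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item There is a locally Lipschitz path \(\gamma:[0,\infty)\to X^\circ\) such
that \(\gamma(\tau_k)=x_k\), the function \(f\circ\gamma\) is nonincreasing, and
\[
 \int_0^\infty\frac{\norm{\dot\gamma(t)}_{\gamma(t)}}{\sqrt{w(\gamma(t))}}\dd t
 \leq\frac{\Lambda}{\sqrt{1-\delta^2}} .
\]
\item If \(R\) is a reparameterization subordinate to \(w\), then
\[
 \sum_{k=0}^\infty\norm{R(x_{k+1})-R(x_k)}\leq\frac{\Lambda}{\sqrt{1-\delta^2}},
\]
and \(x_k\) converges to a KKT point of \eqref{eq:problem}.
\end{enumerate}
One constant \(\Lambda\) serves all objectives in a definable family, for
instance all polynomials of a given degree that satisfy Assumption~\ref{ass}.
\end{theorem}

In the next theorem, all hypotheses are placed directly on the constraints and
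their kernels. The conditions on \(\phi_i\) refer to the ambient space, before
restriction to \(\mathcal A\).

\begin{theorem}[Polyhedral and strongly convex constraints]\label{thm:sum}
For \(i=1,\dots,q\), let \(\phi_i\) be a kernel on \(C_i\) of one of the
following types.
\begin{enumerate}
\item[\textnormal{(P)}] The set \(\overline{C_i}\) is a polyhedron. The kernel
\(\phi_i\) is definable, and it is strongly convex and H\"older continuous on
bounded convex subsets of \(C_i\).
\item[\textnormal{(B)}] The set \(\overline{C_i}\) is definable and strongly
convex, and \(\phi_i\) is any self-concordant barrier of \(C_i\).
\item[\textnormal{(C)}] The set \(C_i\) is bounded. The kernel \(\phi_i\) is
definable, has polynomial growth, and satisfies
\(\nabla^2\phi_i\succeq c(1+\norm{\nabla\phi_i})I\) for some \(c>0\).
\end{enumerate}
Let \(\mathcal A\) be an affine subspace that meets \(\bigcap_iC_i\). Suppose
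that \(X=\mathcal A\cap\bigcap_i\overline{C_i}\) is compact, and let \(\phi\) be
the restriction of \(\sum_i\phi_i\) to \(\mathcal A\). Under
Assumption~\ref{ass}, \(x_k\) converges to a KKT point, and
\[
 \sum_{k=0}^\infty\norm{x_{k+1}-x_k}\leq\frac\Lambda{\sqrt{1-\delta^2}},
\]
where \(\Lambda\) is uniform in the sense of Theorem~\ref{thm:main}.
\end{theorem}

If the whole feasible set is strongly convex, the KKT property needs only a
growth bound on the kernel.

\begin{theorem}[General kernels on strongly convex sets]\label{thm:free}
Let Assumption~\ref{ass} hold. Suppose that \(X\) is strongly convex, that
\(\nabla f\) is Lipschitz on \(X\), and that \(\phi\) has polynomial growth.
Then either \(x_k\) converges to a KKT point, or \(\nabla f(x_k)\to0\). In
particular, every accumulation point is a KKT point. If \(\nabla f\) has at most
finitely many zeros in \(X\), then \(x_k\) converges.
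\end{theorem}

\begin{corollary}[Convergence rates]\label{cor:rates}
In the setting of Theorem~\ref{thm:main}\textnormal{(ii)}, let \(x_\star\) be
the limit and \(G\) the gauge in \eqref{eq:sandwich}. Suppose that, for some
\(\theta\in[1/2,1)\),
\begin{equation}\label{eq:exponent}
 G_x^*(\nabla f(x))\geq c\,(f(x)-f(x_\star))^\theta
\end{equation}
for all \(x\in X^\circ\) near \(x_\star\) with \(f(x)>f(x_\star)\). Suppose also
that either \(w\) is bounded and \(\sigma_k:=\tau_k\), or
\(w\leq K(1+\norm{\nabla\phi})\) and \(\sigma_k:=\log(1+\tau_k)\). Then, for
some \(c'>0\),
\[
 \norm{R(x_k)-R(x_\star)}=
 \begin{cases}
  O\bigl(e^{-c'\sigma_k}\bigr),&\theta=1/2,\\[3pt]
  O\bigl(\sigma_k^{-(1-\theta)/(2\theta-1)}\bigr),&1/2<\theta<1.
 \end{cases}
\]
\end{corollary}

The corollary is proved in Appendix~\ref{app:rates}.

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:sum}}

\subsubsection{Interpolation of the iterates}

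The iterates lie on a path that solves the mirror flow equation up to a relative
error \(\delta\). The error is measured at the current point of the path, so the
Hessians at consecutive iterates never have to be compared.

\begin{lemma}\label{lem:path}
Under Assumption~\ref{ass}, the equation
\begin{equation}\label{eq:path}
 \nabla\phi(\gamma(t))-(\tau_{k+1}-t)\nabla f(\gamma(t))=\nabla\phi(x_{k+1}),
 \qquad t\in[\tau_k,\tau_{k+1}],
\end{equation}
defines a locally Lipschitz path \(\gamma:[0,\infty)\to X^\circ\) with
\(\gamma(\tau_k)=x_k\). For almost every \(t\),
\begin{equation}\label{eq:angle}
 -\frac{\dd}{\dd t}f(\gamma)
 \geq\frac{1-\delta^2}2\norm{\dot\gamma}_\gamma^2
   +\frac12\bigl(\norm{\nabla f(\gamma)}_\gamma^*\bigr)^2
 \geq\sqrt{1-\delta^2}\,\norm{\nabla f(\gamma)}^*_\gamma
   \norm{\dot\gamma}_\gamma .
\end{equation}
\end{lemma}

\begin{proof}
Fix \(k\). For \(t\in[\tau_k,\tau_{k+1}]\), put
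\(\psi_t:=\phi-(\tau_{k+1}-t)f\). By relative smoothness,
\(\psi_t-(1-\delta)\phi\) is convex on \(X^\circ\). The lower semicontinuous
function \(\psi_t-\ip{\nabla\phi(x_{k+1})}\cdot\) attains its minimum on \(X\).
At a boundary point where \(\phi\) is finite, its directional derivative toward
an interior point is \(-\infty\) \cite[Lemma~26.2]{Rock}. The minimizer is
therefore interior, and by strict convexity it is the only solution of
\eqref{eq:path}. We have \(\gamma(\tau_{k+1})=x_{k+1}\), and
\(\gamma(\tau_k)=x_k\) by \eqref{eq:md}.

By \eqref{eq:path}, \(\nabla\phi\circ\gamma\) is bounded on
\([\tau_k,\tau_{k+1}]\). So this part of \(\gamma\) lies in a compact convex
subset of \(X^\circ\), on which the functions \(\psi_t\) are uniformly strongly
convex. Subtracting \eqref{eq:path} at two times \(t,t'\) gives
\begin{equation}\label{eq:difference}
 \nabla\psi_t(\gamma(t'))-\nabla\psi_t(\gamma(t))=-(t'-t)\nabla f(\gamma(t')).
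\end{equation}
It follows that \(\gamma\) is Lipschitz on \([\tau_k,\tau_{k+1}]\).

Let \(t\in(\tau_k,\tau_{k+1})\) be a point of differentiability of \(\gamma\).
Put \(x:=\gamma(t)\) and fix \(\varepsilon>0\). On a small ball around \(x\) we
have \(\nabla^2\phi\preceq(1+\varepsilon)\nabla^2\phi(x)\), so both functions
\(\frac12L(1+\varepsilon)\norm\cdot_x^2\pm f\) are convex there. The Hessians of
the mollifications of \(f\) then lie between
\(\pm L(1+\varepsilon)\nabla^2\phi(x)\). Passing to the limit gives
\[
 \norm{\nabla f(y)-\nabla f(x)}_x^*\leq L(1+\varepsilon)\norm{y-x}_x
 \qquad\text{for }y\text{ near }x.
\]
Divide \eqref{eq:difference} by \(t'-t\), let \(t'\to t\), and then let
\(\varepsilon\to0\). Since \((\tau_{k+1}-t)L\leq\delta\), we obtain
\[
 \norm{\nabla^2\phi(x)\dot\gamma(t)+\nabla f(x)}_x^*
 \leq\delta\norm{\dot\gamma(t)}_x .
\]
Squaring and expanding gives the first inequality in \eqref{eq:angle}. The
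second is the arithmetic--geometric mean inequality.
\end{proof}

Because \(\nabla f\) is bounded, \eqref{eq:md} and \eqref{eq:path} also give
\begin{equation}\label{eq:dual-growth}
 \norm{\nabla\phi(\gamma(t))-\nabla\phi(x_k)}\leq K,
 \qquad
 \norm{\nabla\phi(\gamma(t))}\leq K(1+t),
 \qquad t\in[\tau_k,\tau_{k+1}].
\end{equation}

\subsubsection{An integrated KL inequality}

\begin{lemma}\label{lem:talweg}
Let \(G\) be a tame gauge on \(U\), and let \(F:U\to\R\) be definable and
\(C^1\). Put
\[
 m(r):=\inf\{G_x^*(\nabla F(x)):x\in U,\ F(x)=r\},
\]
with \(\inf\varnothing=\infty\). Then \(\int_\R\dd r/m(r)<\infty\). The integral
stays bounded as \(F\) ranges over a definable family.
\end{lemma}

\begin{proof}
By (D1), for \(\varepsilon>0\) and \(r\in F(U)\) we can choose
\(z=z_\varepsilon(r)\in U\) with \(F(z)=r\) and
\(G_z^*(\nabla F(z))\leq m(r)+\varepsilon\). The choice is definable in \(r\),
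\(\varepsilon\) and the parameter of \(F\). Differentiating
\(F(z_\varepsilon(r))=r\) gives, for all but finitely many \(r\in F(U)\),
\[
 1=\ip{\nabla F(z_\varepsilon)}{z_\varepsilon'}
 \leq(m(r)+\varepsilon)\,G_{z_\varepsilon}(z_\varepsilon').
\]
By tameness, \(\int\dd r/(m(r)+\varepsilon)\) is bounded independently of
\(\varepsilon\) and of the parameter. Let \(\varepsilon\downarrow0\) and apply
monotone convergence.
\end{proof}

\subsubsection{Finite length of the interpolating path}

\begin{lemma}\label{lem:length}
Let Assumption~\ref{ass} hold. Let \(w\) be an admissible weight, with gauge
\(G\), on an open definable set \(U\subseteq X^\circ\). Define \(m\) as in
Lemma~\ref{lem:talweg} for \(F=f|_U\). Then
\[
 \int_{\{t:\,\gamma(t)\in U\}}\frac{\norm{\dot\gamma}_\gamma}{\sqrt{w(\gamma)}}
 \dd t\leq\frac1{\sqrt{1-\delta^2}}\int_\R\frac{\dd r}{m(r)} .
\]
\end{lemma}

\begin{proof}
The function \(r(t):=f(\gamma(t))\) is locally Lipschitz and nonincreasing.
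Dualizing the right inequality in \eqref{eq:sandwich} gives
\(\norm\cdot_x^*\geq G_x^*/\sqrt{w(x)}\). By \eqref{eq:angle}, for almost every
\(t\) with \(\gamma(t)\in U\),
\begin{equation}\label{eq:key}
 -\dot r
 \geq\sqrt{1-\delta^2}\;G_\gamma^*(\nabla f(\gamma))
   \frac{\norm{\dot\gamma}_\gamma}{\sqrt{w(\gamma)}}
 \geq\sqrt{1-\delta^2}\;m(r)\frac{\norm{\dot\gamma}_\gamma}{\sqrt{w(\gamma)}} .
\end{equation}
Since \(m\) is definable and \(1/m\) is integrable, \(m\) has finitely many
zeros. The times with \(m(r(t))=0\) thus form finitely many intervals on which
\(r\) is constant. By the first inequality in \eqref{eq:angle},
\(\dot\gamma=0\) almost everywhere on them. At the other times, divide
\eqref{eq:key} by \(m(r)\), integrate, and substitute \(r=r(t)\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) follows from Lemmas~\ref{lem:path} and~\ref{lem:length}, with
\(U=X^\circ\) and \(\Lambda:=\int\dd r/m(r)\). Lemma~\ref{lem:talweg} shows that
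\(\Lambda\) is finite and uniform as claimed. In (ii), the left inequality in
\eqref{eq:sandwich} bounds the Euclidean length of \(R\circ\gamma\) by
\(\Lambda/\sqrt{1-\delta^2}\). This gives the bound on the sum, and shows that
\(R(\gamma(t))\) converges. Since \(X\) is compact, \(R\) is a homeomorphism
onto a compact set. Hence \(\gamma(t)\) converges, and its limit is a KKT point
by Lemma~\ref{lem:limit}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sum}]
Take \(w_i=1\) for type (P), \(w_i=1/\dist(\cdot,\partial C_i)\) for type (B),
and \(w_i=1+\norm{\nabla\phi_i}\) for type (C). Apply
Proposition~\ref{prop:weights} to \(\phi_i\). For type (P), do so on the
intersection of \(C_i\) with an open cube containing \(X\). After restriction to
\(X^\circ\), we obtain tame gauges \(G^i\) and a constant \(c>0\) such that
\[
 c\,w_i(x)\norm\xi^2\leq\ip\xi{\nabla^2\phi_i(x)\xi}\leq w_i(x)\,G^i_x(\xi)^2
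\]
for \(x\in X^\circ\) and \(\xi\) parallel to \(\mathcal A\). Summing over \(i\)
gives \eqref{eq:sandwich} with \(w=\sum_iw_i\), \(G=\sum_iG^i\) and
\(R(x)=\sqrt c\,x\). Now apply Theorem~\ref{thm:main}(ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:free}}

When \(\nabla\phi(x)\) is large, \(x\) is close to the maximizer of
\(\ip{\nabla\phi(x)}\cdot\) on \(X\), whatever the kernel. We estimate the
length of the path traced by these maximizers.

\medskip
\noindent\emph{Step 1: Reduction to the boundary.}
By Lemma~\ref{lem:path}, \(f(x_k)\) decreases to a limit \(f_\infty\). Suppose
that \(\bar x\in X^\circ\) is an accumulation point. On a small open ball \(U\)
around \(\bar x\), the Hessian metric is equivalent to the Euclidean one. By
Lemma~\ref{lem:length} with \(w=1\), the part of \(\gamma\) in \(U\) has finite
Euclidean length. Thus \(\gamma\) crosses each small annulus around \(\bar x\)
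finitely often, and \(x_k\to\bar x\). Lemma~\ref{lem:limit} settles this case.
From now on we assume that all accumulation points lie on \(\partial X\). Then
\(y_k:=\nabla\phi(x_k)\) satisfies \(\norm{y_k}\to\infty\).

\medskip
\noindent\emph{Step 2: The linear maximizer.}
For \(y\neq0\), let \(\pi(y)\) be the unique maximizer of \(\ip y\cdot\) on
\(X\). The map \(\pi\) is the gradient of the support function of \(X\). It is
definable and positively homogeneous of degree zero. By \eqref{eq:strong},
\begin{equation}\label{eq:pi-growth}
 \ip y{\pi(y)-x}\geq\frac{\norm y}{2\varrho}\norm{\pi(y)-x}^2
 \qquad(x\in X).
\end{equation}
Adding two instances of this inequality gives
\begin{equation}\label{eq:pi-lip}
 \norm{\pi(y)-\pi(y')}\leq\frac{2\varrho\norm{y-y'}}{\norm y+\norm{y'}} .
\end{equation}
Let \(\Omega\) be the set of points near which \(\pi\) is \(C^1\). It is an open
definable cone, and its complement has measure zero by (D3). For \(y\in\Omega\),
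the matrix \(M(y):=\norm yD\pi(y)=D\pi(y/\norm y)\) is symmetric, and
\(0\preceq M(y)\preceq\varrho I\).

Apply Lemma~\ref{lem:talweg} to \(f\circ\pi\) on
\(\Omega\cap\{\frac12<\norm y<2\}\), with the gauge \(\sqrt\varrho\norm\cdot\).
The gradient of \(f\circ\pi\) at \(y/\norm y\) is \(M(y)\nabla f(\pi(y))\). We
obtain a function \(m\) with \(\int\dd r/m<\infty\) and
\begin{equation}\label{eq:pi-KL}
 m\bigl(f(\pi(y))\bigr)\leq\norm{M(y)^{1/2}\nabla f(\pi(y))}
 \qquad(y\in\Omega).
\end{equation}

Next let \(\norm{y_k}\geq1\), and put \(z_t:=\pi(y_k)+t(\hat x-\pi(y_k))\) for
\(0<t\leq1\). Since \(\phi\) is convex and bounded below, \eqref{eq:growth}
gives \(\ip{y_k}{z_t-x_k}\leq\phi(z_t)-\phi(x_k)\leq Kt^{-p}\). Hence
\[
 \ip{y_k}{\pi(y_k)-x_k}\leq Kt^{-p}+t\norm{y_k}\diam X .
\]
Take \(t=\norm{y_k}^{-1/(p+1)}\) and use \eqref{eq:pi-growth}. With
\(\beta:=1/(2p+2)\), this yields
\begin{equation}\label{eq:close}
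 \norm{\pi(y_k)-x_k}\leq K\norm{y_k}^{-\beta}.
\end{equation}

\medskip
\noindent\emph{Step 3: A path on the boundary.}
For a vector \(\omega\) with \(\norm\omega\leq1\), define the continuous path
\[
 y(t):=\omega+y_k-(t-\tau_k)\nabla f(x_k),\qquad t\in[\tau_k,\tau_{k+1}].
\]
By Fubini's theorem, we can fix \(\omega\) so that \(y(t)\in\Omega\) for almost
every \(t\). Put \(T_*:=2(1+\bar\alpha\max_X\norm{\nabla f})\), and discard
finitely many indices so that \(\norm{y_k}\geq T_*\) throughout. On
\([\tau_k,\tau_{k+1}]\) we then have \(\norm{y(t)-y_k}\leq T_*/2\) and
\(\norm{y(t)}\geq\norm{y_k}/2\).

The functions \(z(t):=\pi(y(t))\) and \(F(t):=f(z(t))\) are locally Lipschitz.
By \eqref{eq:pi-lip}, \eqref{eq:close} and the Lipschitz continuity of
\(\nabla f\), there is a constant \(K_1\) such that, on \([\tau_k,\tau_{k+1}]\),
\begin{equation}\label{eq:errors}
 \norm{z(t)-x_k}\leq K_1\norm{y_k}^{-\beta},
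 \qquad
 \sqrt\varrho\,\norm{\nabla f(z(t))-\nabla f(x_k)}\leq K_1\norm{y_k}^{-\beta}.
\end{equation}
In particular, \(F(t)\to f_\infty\).

Let \(\varepsilon_k\) be any number with
\(\varepsilon_k\geq K_1\norm{y_k}^{-\beta}\), and put
\(a(t):=\norm{M(y(t))^{1/2}\nabla f(z(t))}\). Almost everywhere on
\([\tau_k,\tau_{k+1}]\) we have \(\norm y\dot z=-M(y)\nabla f(x_k)\). Hence
\[
 \norm y\norm{\dot z}\leq\sqrt\varrho\,(a+\varepsilon_k),
 \qquad
 -\norm y\dot F\geq a(a-\varepsilon_k).
\]
Let \(\mu:=\max\{m(F),\varepsilon_k\}\). By \eqref{eq:pi-KL}, \(m(F)\leq a\). If
\(a\geq\varepsilon_k\), then \(a/\mu\geq1\). If \(a<\varepsilon_k\), then
\(a/\mu<1\). In both cases \(a(a-\varepsilon_k)/\mu\geq a-\varepsilon_k\).
Therefore
\begin{equation}\label{eq:speed}
 \frac{\norm{\dot z}}{\sqrt\varrho}
 \leq\frac{-\dot F}{\max\{m(F),\varepsilon_k\}}
 +\frac{4\varepsilon_k}{\norm{y_k}}
 \qquad\text{a.e.\ on }[\tau_k,\tau_{k+1}].
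\end{equation}

\medskip
\noindent\emph{Step 4: Trapping near a point with nonzero gradient.}
Suppose that \(\nabla f(x_k)\not\to0\), and choose an accumulation point
\(\bar x\) with \(\nabla f(\bar x)\neq0\). There are a unit vector \(u\), a
number \(c_1>0\) and an open ball \(U\) centered at \(\bar x\) such that
\(-\ip u{\nabla f}\geq c_1\) on \(U\cap X\). Let \(i<j\) be indices with
\(x_i,\dots,x_{j-1}\in U\). Put
\[
 T_i:=\inf_{k\geq i}\norm{y_k},\qquad \ell_k:=\ip u{y_k},\qquad
 \varepsilon_k:=2K_1(T_i+\abs{\ell_k})^{-\beta}.
\]
This choice of \(\varepsilon_k\) is allowed, because
\(\norm{y_k}\geq(T_i+\abs{\ell_k})/2\). For \(i\leq k<j\) we have
\[
 c_1\alpha_k\leq\ell_{k+1}-\ell_k\leq T_*\leq T_i .
\]
So \(\ell_k\) increases, and \(\varepsilon_k\) is first nondecreasing and then
nonincreasing on this range of indices.

We integrate \eqref{eq:speed} over \([\tau_i,\tau_j]\). Since
\(T_i+\abs\ell\leq2(T_i+\abs{\ell_k})\) for \(\ell\in[\ell_k,\ell_{k+1}]\), the
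last term contributes at most
\[
 K\sum_{k=i}^{j-1}\frac{\ell_{k+1}-\ell_k}{(T_i+\abs{\ell_k})^{1+\beta}}
 \leq K\int_\R\frac{\dd\ell}{(T_i+\abs\ell)^{1+\beta}}
 \leq KT_i^{-\beta}.
\]
For the other term, let \(J_i\) be the smallest closed interval containing
\(F([\tau_i,\infty))\). Put \(b_k(r):=1/\max\{m(r),\varepsilon_k\}\), and let
\(\chi_k\) be the indicator function of \((-\infty,F(\tau_k))\). Each \(b_k\) is
bounded, so we may substitute \(r=F(t)\) on each step. The contribution of this
term equals
\[
 \int_{J_i}\sum_{k=i}^{j-1}b_k(r)\bigl(\chi_k(r)-\chi_{k+1}(r)\bigr)\dd r .
\]
For fixed \(r\), the numbers \(b_k(r)\) lie in \([0,1/m(r)]\), and they are
first nonincreasing and then nondecreasing. Summation by parts bounds the inner
sum by
\[
 b_i(r)+\sum_{k=i+1}^{j-1}\max\{b_k(r)-b_{k-1}(r),0\}\leq\frac2{m(r)} .
\]
Together with \eqref{eq:errors}, these estimates give
\begin{equation}\label{eq:trap}
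 \norm{x_j-x_i}\leq\eta_i:=K\Bigl(\int_{J_i}\frac{\dd r}{m(r)}+T_i^{-\beta}\Bigr),
\end{equation}
with \(K\) independent of \(i\) and \(j\). The intervals \(J_i\) shrink to
\(\{f_\infty\}\) and \(T_i\to\infty\), so \(\eta_i\to0\).

Choose \(i\) such that \(\norm{x_i-\bar x}+\eta_i\) is smaller than the radius
of \(U\). By induction and \eqref{eq:trap}, all later iterates lie in \(U\) and
within distance \(\norm{x_i-\bar x}+\eta_i\) of \(\bar x\). This distance can be
made arbitrarily small. Hence \(x_k\to\bar x\), and \(\bar x\) is a KKT point by
Lemma~\ref{lem:limit}.

It remains to consider the case \(\nabla f(x_k)\to0\). Every accumulation point
is then a zero of \(\nabla f\), and so satisfies \eqref{eq:KKT}. By
\eqref{eq:pi-lip} and \eqref{eq:close}, \(\norm{x_{k+1}-x_k}\to0\), so the set
of accumulation points is connected. If \(\nabla f\) has finitely many zeros in
\(X\), this set is a single point. \qed

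\section{Applications}\label{sec:applications}

\subsection{Separable kernels}

We first recover the theorem of Ding and Toh under weaker hypotheses.

\begin{corollary}\label{cor:DT}
The conclusions of \cite[Theorem~4.1]{DT} hold for \(C^2\) kernels \(h_i\) and
without the curvature condition \eqref{eq:kappa}. Moreover,
\(\sum_k\norm{S(x_{k+1})-S(x_k)}\leq\Lambda/\sqrt{1-\delta^2}\), with
\(\Lambda\) independent of \(x_0\) and of the stepsizes.
\end{corollary}

\begin{proof}
Work in the affine hull of \(X\), and let \(\mathcal N\) be the closure of
\(S(X^\circ)\). By the boundary extension hypothesis, \(X\) is compact and \(S\)
is bounded on \(X^\circ\). The set \(S(X^\circ)\) is the preimage of \(X^\circ\)
under the extension of \(S^{-1}\), so \(S|_{X^\circ}\) is definable. Hence
\(\norm{DS(x)\xi}=\norm\xi_x\) is a tame gauge. Each \(S_i\) is strictly
increasing, and it is bounded on the \(i\)th projection of \(X^\circ\). So \(S\)
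extends continuously and injectively to \(X\). Theorem~\ref{thm:main} applies
with \(w=1\) and \(R=S\).

The remaining assertion of \cite[Theorem~4.1]{DT} is that \(0\) is a limiting
subgradient at \(S(x_\star)\) of the function \(E\) equal to \(f\circ S^{-1}\) on
\(\mathcal N\) and to \(+\infty\) elsewhere. For \(x\in X^\circ\), the gradient
of \(E\) along the manifold \(S(X^\circ)\) is a Fr\'echet subgradient at
\(S(x)\), and its norm is \(\norm{\nabla f(x)}_x^*\). By \eqref{eq:angle}, this
norm is square integrable along \(\gamma\). It thus tends to zero along some
sequence \(t_j\to\infty\). Since \(\gamma(t_j)\to x_\star\), the assertion
follows.
\end{proof}

\subsection{Barriers and curved constraints}

The following kernels may be combined freely in Theorem~\ref{thm:sum}.

\medskip
\noindent\emph{Entropies.}
The Shannon, Fermi--Dirac and power kernels of \cite[Section~5]{DT} are of
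type~(P).

\medskip
\noindent\emph{Self-concordant barriers.}
The logarithmic barrier of a finite intersection of ellipsoids is of type~(B).
So are the universal barrier \cite{NN} and the entropic barrier \cite{BE} of any
definable strongly convex set. Their definability need not be checked.

\medskip
\noindent\emph{Strongly convex inequalities.}
Let \(g\) be definable, \(C^2\) and strongly convex on \(\R^n\), with
\(C=\{g<0\}\neq\varnothing\). Let \(h(t)\) be \(-\log t\), or \(t^{-p}\) with
\(p>0\), or \(-t^p\) with \(0<p<1\). Then \(\phi=h(-g)\) is of type~(C). Indeed,
\[
 \nabla^2\phi\succeq\abs{h'(-g)}\nabla^2g,
 \qquad
 \norm{\nabla\phi}\leq K\abs{h'(-g)},
\]
and \(\abs{h'(-g)}\) is bounded away from zero. Polynomial growth holds because
concavity gives \(-g\geq c\dist(\cdot,\partial C)\).

\medskip
\noindent\emph{Radial kernels.}
Every definable kernel \(\phi(x)=h(\norm x)\) of polynomial growth on the unit
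ball is of type~(C). At radius \(r\), the gradient has norm \(h'(r)\), and the
Hessian has eigenvalues \(h'(r)/r\) and \(h''(r)\). As \(r\uparrow1\), we have
\(\log h'(r)\to\infty\). Its derivative \(h''/h'\) is thus unbounded and, being
definable, tends to \(\infty\). This gives the required bound near the sphere,
and compactness gives it elsewhere.

\medskip
For example, let \(X=\{x\geq0:Ax=b,\ g_i(x)\leq0\ (i=1,\dots,q)\}\), with
\(q\geq1\), functions \(g_i\) as above, and a strictly feasible point. Under
Assumption~\ref{ass}, mirror descent with the kernel
\[
 \sum_jx_j\log x_j-\sum_i\log(-g_i(x))
\]
has finite length and converges to a KKT point.

A nonlinear reparameterization handles boundaries whose curvature vanishes at
some points.

\begin{corollary}\label{cor:strict}
Let Assumption~\ref{ass} hold, with \(\phi\) definable and of polynomial growth.
Suppose that \(\nabla^2\phi\succeq(1+\norm{\nabla\phi})\nabla^2g\) on
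\(X^\circ\), where \(g\) is strictly convex and \(C^2\) on a convex neighborhood
of \(X\). Then \(\sum_k\norm{\nabla g(x_{k+1})-\nabla g(x_k)}<\infty\), and
\(x_k\) converges to a KKT point.
\end{corollary}

\begin{proof}
The weight \(1+\norm{\nabla\phi}\) is admissible by
Proposition~\ref{prop:weights}(i). Let \(M:=\max_X\norm{\nabla^2g}\). Then
\((\nabla^2g)^2\preceq M\nabla^2g\), and \(\nabla g\) is injective. So
\(R=\nabla g/\sqrt M\) is subordinate to this weight, and
Theorem~\ref{thm:main} applies.
\end{proof}

This covers \(\phi(x)=\frac12\norm x^2-\log(1-\norm x_p^p)\) on the unit
\(\ell_p\) ball for \(2\leq p<\infty\), with \(g\) a small multiple of
\(\norm x_p^p\).

\subsection{Von Neumann entropy}

Let \(X\) be the set of positive semidefinite Hermitian \(N\times N\) matrices
of trace one, and let \(\phi(x)=\tr(x\log x)\). We assume that the o-minimal
structure contains the exponential function. For \(N=2\), the set \(X\) is a
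ball and \(\phi\) is radial, so Theorem~\ref{thm:sum} applies. For \(N\geq3\),
the set \(X\) is not strictly convex. Theorem~\ref{thm:main}(i) still holds, and
it gives the following conditional result.

\begin{corollary}\label{cor:vN}
Let Assumption~\ref{ass} hold. Suppose that every accumulation point has the
form \(\bar x=vv^*\), with \(v^*\nabla f(\bar x)v<u^*\nabla f(\bar x)u\) for all
unit vectors \(u\perp v\). Then \(\sum_k\norm{x_{k+1}-x_k}<\infty\), and \(x_k\)
converges to a KKT point.
\end{corollary}

\begin{proof}
Since \(\phi\) is bounded and definable, \(w=1+\norm{\nabla\phi}\) is
admissible. Here \(\nabla\phi(x)\) is the traceless part of \(\log x\). Let
\(\lambda_1\geq\dots\geq\lambda_N\) be the eigenvalues of \(x\), and put
\(\Delta(x):=\log(\lambda_1/\lambda_2)\). This is the gap between the two
largest eigenvalues of \(\nabla\phi(x)\).

Let \(v_k\) be a unit leading eigenvector of \(x_k\). By compactness,
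\(u^*\nabla f(x_k)u-v_k^*\nabla f(x_k)v_k\geq c\) for all large \(k\) and all
unit \(u\perp v_k\). The Courant--Fischer formula and \eqref{eq:md} then give
\(\Delta(x_{k+1})\geq\Delta(x_k)+c\alpha_k\). By \eqref{eq:dual-growth}, it
follows that \(\Delta(\gamma(t))\geq c\,w(\gamma(t))\) for large \(t\).

In an eigenbasis of \(x\),
\[
 \norm\xi_x^2=\sum_{i,j}
 \frac{\log\lambda_i-\log\lambda_j}{\lambda_i-\lambda_j}\abs{\xi_{ij}}^2,
\]
where the quotient means \(1/\lambda_i\) if \(\lambda_i=\lambda_j\). If exactly
one index equals \(1\), the coefficient is at least \(\Delta(x)\). If neither
does, it is at least \(1/\lambda_2\geq\Delta(x)\). Since \(\tr\xi=0\), we get
\(\norm\xi_x^2\geq\Delta(x)\norm\xi^2/N\). Theorem~\ref{thm:main}(i) now shows
that \(\gamma\) has finite Euclidean length, and Lemma~\ref{lem:limit} completes
the proof.
\end{proof}

\subsection{The Hellinger kernel and the need for a weight}\label{sec:example}

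On the unit disc, write \(x=(u,v)\) and take
\[
 \phi(x)=-\sqrt{1-\norm x^2},\qquad f(x)=\tfrac14v^4-\tfrac12\norm x^2 .
\]
Since \(\nabla^2\phi\succeq I\), we may take \(L=2\). Put
\(\zeta:=\sqrt{1-\norm x^2}\). Both inequalities in \eqref{eq:sandwich} are
equalities for \(w=1/\zeta\), \(R(x)=(u,v,\zeta)\) and
\(G_x(\xi)=\norm{DR(x)\xi}\). Thus \(R\) is a conformal map from the disc, with
its Hessian metric, onto a hemisphere.

\begin{proposition}\label{prop:example}
Let \(\alpha_k\equiv\alpha\in(0,\frac12)\) and \(u_0,v_0>0\). Then
\(x_k\to(1,0)\), and
\[
 v_k\sim(2\log k)^{-1/2},\qquad\sum_k\norm{x_{k+1}-x_k}_{x_k}=\infty .
\]
\end{proposition}

\begin{proof}
Write \(\nabla\phi(x_k)=w(x_k)x_k=(p_k,q_k)\). By \eqref{eq:md},
\(p_{k+1}=p_k+\alpha u_k\) and \(q_{k+1}=q_k+\alpha(v_k-v_k^3)\), so all
coordinates stay positive. The ratio \(\rho_k:=q_k/p_k=v_k/u_k\) satisfies
\[
 \rho_{k+1}=\rho_k-\frac{\alpha u_k^3}{p_{k+1}}\rho_k^3,
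 \qquad u_k=(1+\rho_k^2+p_k^{-2})^{-1/2}.
\]
Hence \(\rho_k\) decreases, \(u_k\) increases, and \(p_k\) grows linearly. The
coefficients \(\alpha u_k^3/p_{k+1}\) are not summable, so \(\rho_k\to0\). It
follows that \(u_k\to1\), \(p_k\sim\alpha k\) and
\(\rho_k-\rho_{k+1}\sim\rho_k^3/k\). Therefore
\(\rho_{k+1}^{-2}-\rho_k^{-2}\sim2/k\), which gives the asymptotics of \(v_k\).

The ratio \(v/u\) is Lipschitz near \((1,0)\), and \(w(x_k)\geq p_k\). For large
\(k\), we conclude that
\[
 \norm{x_{k+1}-x_k}_{x_k}\geq\sqrt{w(x_k)}\,\norm{x_{k+1}-x_k}
 \geq c\,k^{-1/2}(\log k)^{-3/2}.\qedhere
\]
\end{proof}

Near \(R(1,0)\), the pair \((v,\zeta)\) is a smooth chart of the sphere, and
\(f-f(1,0)=v^4/4+\zeta^2/2\). So \eqref{eq:exponent} holds with \(\theta=3/4\).
Since \(w=(1+\norm{\nabla\phi}^2)^{1/2}\), Corollary~\ref{cor:rates} gives the
rate \(O((\log k)^{-1/2})\). Proposition~\ref{prop:example} shows that this rate
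is attained.

\section{Conclusion}\label{sec:conclusion}

On a curved domain, mirror descent can have infinite length in the Hessian
metric. After a conformal change, the length is uniformly bounded for every
definable kernel of polynomial growth and for every self-concordant barrier.
This gives convergence to a KKT point for a broad class of kernels on
intersections of polyhedra and strongly convex sets. The same argument removes
the curvature condition from the separable theorem of \cite{DT}.

Theorem~\ref{thm:free} does not decide whether the iterates converge for a
general kernel when they accumulate only at nonisolated zeros of \(\nabla f\) on
the boundary. Logarithmic barriers for flat faces, products of curved sets and
nonsmooth composite objectives are not covered by Theorem~\ref{thm:sum}.

\appendix

\section{Proof of Corollary~\ref{cor:rates}}\label{app:rates}

The proof of Theorem~\ref{thm:main} shows that \(\gamma(t)\to x_\star\). Put
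\(r(t):=f(\gamma(t))-f(x_\star)\). If \(r\) vanishes at some time, then
\(\gamma\) is constant afterward by \eqref{eq:angle}, and there is nothing to
prove. Otherwise \eqref{eq:exponent} holds at \(\gamma(t)\) for all \(t\) beyond
some \(t_0\). By \eqref{eq:angle} and \eqref{eq:sandwich},
\[
 -\dot r\geq\frac{G_\gamma^*(\nabla f(\gamma))^2}{2w(\gamma)}
 \geq\frac{c\,r^{2\theta}}{w(\gamma)}
 \qquad\text{for almost every }t\geq t_0 .
\]
For large \(k\) we have \(\int_{t_0}^{\tau_k}\dd t/w(\gamma)\geq c\,\sigma_k\).
This is clear if \(w\) is bounded, and in the other case it follows from
\eqref{eq:dual-growth}. Integrating the differential inequality gives
\(r(\tau_k)=O(e^{-c\sigma_k})\) if \(\theta=1/2\), and
\(r(\tau_k)=O(\sigma_k^{-1/(2\theta-1)})\) if \(\theta>1/2\). Finally,
\eqref{eq:sandwich}, the first inequality in \eqref{eq:key} and
\eqref{eq:exponent} give
\[
 \norm{R(x_k)-R(x_\star)}
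 \leq\int_{\tau_k}^\infty\frac{\norm{\dot\gamma}_\gamma}{\sqrt{w(\gamma)}}\dd t
 \leq K\int_{\tau_k}^\infty\frac{-\dot r}{r^\theta}\dd t
 \leq K\,r(\tau_k)^{1-\theta}.
\]
The stated rates follow. \qed

\end{document}
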